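# Identifying Causal Structures with Hidden Feedback: One Modulated Lag Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden climate drivers shape the variables we measure, and those variables act back on the drivers. Nonparametric identifiability results for continuous hidden states either exclude this feedback or assume *completeness*, the injectivity of operators linking hidden states to observations. We prove identifiability with feedback, lagged edges and instantaneous edges, without completeness. The hidden state lies on a closed manifold of unknown dimension. Its dynamics may be nonlinear and irreversible, provided its transition is injective and sharply peaked at "no change", as with Laplace-type increments. If hidden states are distinguishable and they modulate even one lagged interaction, the observed law determines the manifold up to diffeomorphism, the hidden dynamics, the feedback and the observed mechanism. Causal discovery then works as if the driver were measured, even for binary observations. For analytic mechanisms on a compact observation space, with transition densities bounded below, lag modulation is also necessary. Without it, feedback can make the empty graph indistinguishable from the complete graph.

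## 1 Introduction

Many climate phenomena are feedback loops. The atmosphere controls how sea-surface temperature anomalies persist and spread, and the anomalies in turn alter the atmosphere (Bjerknes, 1969). Suppose we record $\mathbf x_t=[x_{t,1},\dots,x_{t,d_x}]$ while the driver $\mathbf z_t$ stays hidden. We would like to recover (i) the driver and its dynamics, (ii) the causal relations among the recorded variables, and (iii) their effect on the driver.

Causal Representation Learning (CRL) addresses the first goal, and Fu et al. (2026) combine it with the second. Their argument, following Hu and Schennach (2008), treats three consecutive observations as conditionally independent views of $\mathbf z_t$. Lagged edges and feedback both destroy this independence. Fu et al. sketch an extension to lagged edges and leave feedback open. Hu and Shum (2012) allow both for a scalar hidden state, given a known normalization. All three works assume completeness, which always fails for a continuous driver observed through finitely many values.

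Causal Discovery (CD) has a complementary limitation. Methods based on conditional independence, such as LPCMCI (Gerhardus and Runge, 2020), tolerate hidden variables, but a driver acting on every series leaves them few independences to use.

We show that the two omitted kinds of edge play opposite roles. Feedback alone destroys identifiability, and a lagged edge whose strength varies with the driver restores it.

- **Identifiability.** One modulated lagged interaction suffices to recover a hidden process of any dimension, together with its feedback (Theorem 3.3). The observed graph follows (Theorem 3.6).
- **Necessity.** Without lag modulation, different mechanisms and graphs generate the same data (Theorem 3.7). For analytic mechanisms this gives an exact criterion (Corollary 3.8).

We replace completeness by a condition on the hidden transition alone. Proposition 3.9 shows that injectivity of that transition would not be enough.

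## 2 Problem Setup

**Technical Notations.** Observations lie in $\mathcal X=\prod_i\mathcal X_i$, where each factor is a finite set or an interval. Let $\nu$ be the corresponding product of counting and Lebesgue measures. The latent space $\mathcal Z$ is a smooth compact manifold without boundary, of dimension $d_z\ge1$, with a smooth positive measure $dz$ and Sobolev spaces $H^r$. Hats mark a second model.

We call a pseudodifferential operator *positive elliptic of order $m$* if, for $|\xi|\ge1$, its symbol is a smooth function $\sigma(z,\xi)>0$, homogeneous of degree $m$ in $\xi$, plus a standard symbol of strictly lower order. The function $\sigma$ is its principal symbol. The operator need not be self-adjoint.

**Data Generating Process.** With mutually independent noises, independent also of the initial state,

$$
\mathbf z_t=F_0(\mathbf z_{t-1},\mathbf x_{t-1},\epsilon^z_t),\qquad
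x_{t,i}=F_i(\mathbf{pa}_O(x_{t,i}),\mathbf z_t,\epsilon^x_{t,i}). \tag{1}
$$

The observed parents may belong to $\mathbf x_{t-1}$ or $\mathbf x_t$, and they define a directed acyclic graph (DAG) $\mathcal G$. The mechanisms and noise laws do not change over time.

Let $g(y\mid x,z)$ be the $\nu$-density of $\mathbf x_t=y$ given $\mathbf x_{t-1}=x$ and $\mathbf z_t=z$. Let

$$K_xf(z)=\mathbb E[f(\mathbf z_t)\mid \mathbf z_{t-1}=z,\ \mathbf x_{t-1}=x].$$

Feedback is the dependence of $K_x$ on $x$. A model is *admissible* if it satisfies two assumptions.

**A1 (Smooth Mechanisms).** The density $g$ is strictly positive and smooth in $z$. It is jointly continuous in $(x,y,z)$, as are all its $z$-derivatives. The initial state has a continuous, strictly positive density $\pi_x(z)=\pi(x,z)$.

**A2 (Peaked Transitions).** For some $s>0$, every $K_x$ is positive elliptic of order $-s$, with principal symbol $\sigma_x$. The map $x\mapsto K_x$ is norm continuous from $H^r$ to $H^{r+s}$ for every $r$. For $\nu$-almost every $x$, $K_x$ is injective.

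Informally, the transition density is smooth except for a nondegenerate singularity at $z'=z$. The singularity may appear only in a high derivative. Its order, its shape and the rest of the density are unknown.

*Example 1 (Sparse increments).* For $\mathcal Z$ embedded in Euclidean space, take the density $a(x,z,z')\exp(-|z'-z|^\alpha)$, with $0<\alpha<2$ and $a$ any smooth positive function that normalizes it. The operator is positive elliptic with $s=d_z+\alpha$. Its null space is finite-dimensional, and A2 asks that it be trivial. Klindt et al. (2021) report generalized Laplace increments in natural videos.

*Example 2 (Diffusions with a noisy clock).* Let $L_x$ generate any smooth elliptic diffusion, with coefficients smooth in $x$. Running it for an unrecorded $\mathrm{Gamma}(n,\tau)$ time gives $K_x=(I-\tau L_x)^{-n}$. This always satisfies A2, with $s=2n$. The drift is unrestricted, and for large $n$ the clock is nearly deterministic.

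*Example 3 (Perturbations of any smooth model).* Let $Q_x$ have any jointly smooth transition density, and let $K_x$ be as in Example 2. Then $(1-\varepsilon)Q_x+\varepsilon K_x$ satisfies A2 for almost every $\varepsilon\in(0,1)$. Indeed, $K_x^{-1}Q_x$ is compact, so for each $x$ injectivity fails for only countably many $\varepsilon$, and Fubini's theorem applies.

Two models are *equivalent* if they give the same law to $(\mathbf x_t)_{t\ge0}$. They are *isomorphic* if a diffeomorphism $h:\hat{\mathcal Z}\to\mathcal Z$ matches their initial laws and satisfies

$$
\hat g(y\mid x,\hat z)=g(y\mid x,h(\hat z)),\qquad \hat K_x(f\circ h)=(K_xf)\circ h. \tag{2}
$$

Stationarity is not required. For a stationary ergodic model, one infinite trajectory determines the observed law.

## 3 Identification Theory

**Overview of Theory.** Theorem 3.2 shows that the strength of each lagged interaction can be treated as an observed process. Theorem 3.3 uses one such quantity to recover the whole hidden state, and Theorem 3.6 derives the observed graph. Section 3.3 treats necessity. Full proofs are in Appendix A.

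### 3.1 Latent Process Recovery under Feedback

Let $G_{xy}$ denote multiplication by $g(y\mid x,\cdot)$, and put $T_{xy}=K_xG_{xy}$. The observed block densities are

$$
p(x_0,\dots,x_n)=\int \pi_{x_0}\,T_{x_0x_1}\cdots T_{x_{n-1}x_n}1\;dz. \tag{3}
$$

The data involve only forward steps. The following lemma lets us undo a step in two competing models at once.

**Lemma 3.1 (Backward Invariance).** *Let $T=T_1\oplus T_2$, where each $T_j$ is an injective positive elliptic operator of negative order on $L^2$ of a closed manifold. If $V$ is a closed subspace with $TV\subseteq V$, then $Tf\in V$ implies $f\in V$.*

Following Hu and Shum (2012), we measure lagged interaction by the *cross-ratios*

$$
\rho(z)=\frac{g(y\mid x,z)\,g(y'\mid x',z)}{g(y'\mid x,z)\,g(y\mid x',z)},\qquad x,x',y,y'\in\mathcal X .
$$

For example, if $x_t=c(\mathbf z_t)x_{t-1}+b(\mathbf z_t)+\mathcal N(0,1)$, then $\log\rho(z)=c(z)(x-x')(y-y')$.

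**Theorem 3.2 (Identifiability of Lagged Interactions).** *For any cross-ratios $\rho_1,\dots,\rho_k$, equivalent admissible models give the same law to $(\mathbf x_t,\rho_1(\mathbf z_t),\dots,\rho_k(\mathbf z_t))_{t\ge0}$.*

In the example, this reveals only the scalar $c(\mathbf z_t)$. To reach the other hidden directions, define for each nonzero covector $\xi$ at $z$ the *persistence kernel*

$$k_{z,\xi}(x,y)=\sigma_x(z,\xi)\,g(y\mid x,z).$$

It weights an observed transition by the tendency of the hidden state to remain at $z$. Two kernels are *conjugate* if $\tilde k(x,y)=k(x,y)e(y)/e(x)$ for some positive function $e$.

**Theorem 3.3 (Identifiability of the Hidden Feedback System).** *Consider two equivalent admissible models, whose latent spaces and orders may differ. Suppose the first satisfies:*

**A3 (Lag Modulation).** *For almost every $z$, some cross-ratio has $d\rho(z)\ne0$.*

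**A4 (Latent Distinctness).** *Persistence kernels at distinct points of $\mathcal Z$ are never conjugate.*

*Then:*

1. *$\hat s=s$, and there is a Borel map $h:\hat{\mathcal Z}\to\mathcal Z$ such that $(\hat{\mathbf x}_t,h(\hat{\mathbf z}_t))_{t\ge0}$ has the law of $(\mathbf x_t,\mathbf z_t)_{t\ge0}$.*
2. *If the second model also satisfies A4, the models are isomorphic. In particular, $\hat d_z=d_z$.*

Thus every admissible model that fits the data contains the true hidden process. To interpret A4, say that a model has *stable drift feedback* if $\sigma_x$ does not depend on $x$ and each Markov kernel $g(\cdot\mid\cdot,z)$ has an invariant probability. The first requirement holds in Example 2 when $x$ enters only the drift. The second is automatic for compact $\mathcal X$.

**Lemma 3.4 (Criteria for Distinctness).** *A4 holds if either (a) the cross-ratios separate points of $\mathcal Z$, or (b) the model has stable drift feedback and $z\mapsto g(\cdot\mid\cdot,z)$ is one-to-one.*

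**Discussion on Assumptions.** A3 needs just one cross-ratio whose critical set is null, whatever $d_z$ is. In case (b), A4 says only that different hidden states produce different mechanisms, as in Assumption A3 of Fu et al. No relation between $d_z$ and $d_x$ is needed. Smoothness of $h$ is a conclusion, whereas Fu et al. obtain it from a separate assumption.

An exclusion restriction can replace lag modulation. Suppose that, in both models, certain coordinates of $x$ enter neither $K_x$ nor $g(\cdot\mid x,\cdot)$. Then A3 may also use the ratios $g(y\mid x,\cdot)/g(y'\mid x,\cdot)$ with $y,y'$ differing only in those coordinates. This covers models known to have neither lagged edges nor feedback.

**Proof Sketch and Contributions.** We place both models on the disjoint union of their latent spaces and form the closed span of their forecast functions. Lemma 3.1 shows that multiplication by a cross-ratio $\rho$ preserves this span. Multiplication by $e^{i\lambda\rho}$ therefore preserves it too. We pass this wave around a cycle of observed states and let $\lambda\to\infty$. Only the singular part of the hidden transition survives, and it acts by multiplication by a product of persistence kernels. By A4, these products determine $z$. No operator from hidden states to observations is ever inverted.

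Independent hidden noises give a component-wise result.

**Corollary 3.5 (Component-Wise Identifiability).** *In Theorem 3.3(2), suppose both latent spaces are tori and both transitions have the form $(I-L_x)^{-n}$, where $L_x$ generates*

$$dz_j=b_j(z,x)\,dt+a_j(z_j)\,dB_j$$

*with smooth coefficients, $a_j>0$ and independent Brownian motions. Then $h$ is a permutation followed by coordinate-wise diffeomorphisms. The directed edges $z_k\to z_j$ for $k\ne j$, and the feedback edges $x_i\to z_j$, are identified up to that permutation.*

Here an edge means that $b_j$ depends on the corresponding argument.

### 3.2 Nonparametric Causal Discovery with Hidden Feedback

Let $b$ be a current observed variable, $a$ another current or lagged one, and $S$ a set of other current variables. Call $a$ *irrelevant to $b$ given $S$* if, for every $z$, the conditional law of $b$ given $(a,S,\mathbf x_{t-1})$ under $g(\cdot\mid\cdot,z)$ does not depend on $a$. The model is *faithful* if this holds exactly when $S$ and the lagged variables other than $a$ d-separate $a$ from $b$ in $\mathcal G$.

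**Theorem 3.6 (Identifiability of the Observed Graph).** *Consider two equivalent admissible models, one of which satisfies A3. Suppose either that both satisfy A4 or that both have stable drift feedback. Then they have the same set of mechanisms $\{g(\cdot\mid\cdot,z):z\in\mathcal Z\}$.*

*If both are faithful, their graphs have the same skeleton and unshielded colliders. All lagged edges are identified, as is the direction of every instantaneous edge whose endpoints have different sets of lagged parents.*

The second case requires no distinctness of hidden states. The whole DAG is identified when, for example, each variable has its own past as its only lagged parent. In general the orientation statement cannot go beyond Markov equivalence, since equivalent DAGs factorize the same $g$.

Under A4, equation (2) also determines the effects of clamping $\mathbf x_t$, including those transmitted through the driver. Once the DAG is identified, the same holds for interventions on single variables.

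### 3.3 Necessity of the Conditions

**Theorem 3.7 (Non-Identifiability without Lag Modulation).** *Let $\mathcal X$ be compact. Take an admissible model satisfying A4 whose hidden transition density is bounded below by a positive constant. Suppose all cross-ratios are constant on a nonempty open set $U\subseteq\mathcal Z$, while $g(\cdot\mid\cdot,z)$ is not. Then there is an equivalent admissible model that satisfies A4 and is not isomorphic to the first. It is stationary if the first is.*

*Suppose moreover that $g(y\mid x,z)=\prod_i g_i(y_i\mid z)$, so that $\mathcal G$ is empty, and that some two hidden states differ in every factor $g_i$. Then the second model can be chosen so that its instantaneous graph must be complete.*

**Corollary 3.8 (Exact Criterion).** *Let $\mathcal X$ be compact and $\mathcal Z$ connected and real-analytic. Take an admissible model satisfying A4, with transition density bounded below, and with $g$ analytic and nonconstant in $z$. It is identifiable up to isomorphism among admissible models satisfying A4 if and only if some cross-ratio depends on $z$.*

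The location of the peak in A2 also matters.

**Proposition 3.9 (Injective Transitions Are Not Enough).** *There are equivalent, non-isomorphic models that satisfy A1 and A3, whose cross-ratios separate points and whose hidden transitions are injective.*

## 4 Related Work

| Result | Hidden state | Lagged edges | Feedback | Main requirement |
|---|---|---|---|---|
| Alexandrovich et al. (2016) | finite | no | no | full-rank transition, distinct emissions |
| Gassiat et al. (2020) | continuous | no | no | additive observation noise |
| Hu and Shum (2012) | scalar | yes | yes | completeness, known normalization |
| Fu et al. (2026) | continuous | sketched | no | completeness |
| **This paper** | any closed manifold | yes | yes | A2–A4 |

Hu and Shum (2012) is the closest work. The timing in (1) and the use of cross-ratios are theirs. They require the cross-ratios to distinguish all hidden states, whereas A3 only asks them to vary. Recent extensions of the Hu–Schennach argument still impose injectivity on observation operators (Li et al., 2026). Switching models now accommodate observation-dependent transitions (Balsells-Rodas et al., 2026) and instantaneous effects (Hulsman et al., 2026), with finitely many regimes.

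Several of our tools are classical. Comparing hidden Markov models through forecast spaces, and producing equivalent models by similarity, come from the finite-state theory of Blackwell and Koopmans (1957) and Ito et al. (1992). Lemma 3.1 uses a resolvent estimate along a ray, in the tradition of Agmon (1962) and Markus (1970). Testing an operator on rapid oscillations is due to Hörmander (1965). The orientation step follows Verma and Pearl (1990) and Runge (2020).

## 5 Conclusion, Limitation, and Future Work

For peaked hidden transitions, one modulated lagged interaction makes a hidden feedback system identifiable without completeness. In the analytic setting of Corollary 3.8, such an interaction is also necessary.

**Limitation and future work.** A2 is a different assumption from completeness, and neither implies the other. It excludes exactly Gaussian transitions and diffusions run for a deterministic time, although Examples 2 and 3 approximate them. We assume a compact latent space, a single lag, and no direct edge from $\mathbf z_{t-1}$ to $\mathbf x_t$. The proof uses blocks of every length and gives no estimation rate.

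## Appendix A: Theorem Proofs

### A.1 Standard Facts

Function spaces are complex. We use the following facts about a positive elliptic operator $P$ of order $m$ on a closed manifold (Hörmander, 1965; Taylor, 1981; Shubin, 2001).

**F1 (Calculus).** Under composition, orders add and principal symbols multiply. Multiplication by a positive smooth function has order zero. The principal symbol is a coordinate-free function of nonzero covectors, and adding an operator with smooth kernel does not change it. If $m<0$, then $P$ is compact on $L^2$.

**F2 (Ellipticity).** The map $P:H^r\to H^{r-m}$ is Fredholm, with null space in $C^\infty$. Its index is zero, since $P-P^*$ has lower order. If $P$ is injective, it is therefore bijective for every $r$, and $P^{-1}$ is positive elliptic of order $-m$.

**F3 (Gårding's inequality).** If $m>0$, there is $C>0$ such that $\operatorname{Re}\langle Pu,u\rangle\ge-C\|u\|_{L^2}^2$ for all $u\in H^m$.

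**F4 (Oscillatory testing).** Let $a$ and $\rho$ be smooth, with $\rho$ real and $d\rho\ne0$ on $\operatorname{supp}a$. As $\lambda\to+\infty$,

$$\lambda^{-m}e^{-i\lambda\rho}P(ae^{i\lambda\rho})\longrightarrow\sigma_P(z,d\rho(z))\,a(z)\quad\text{in }L^2 .$$

### A.2 Proof of Lemma 3.1

Let $T_j$ have order $-m$ and put $P=T_j^{-1}$. For $0<\varepsilon<1/(2C)$, F3 gives $\|(I+\varepsilon P)u\|\ge\frac12\|u\|$ in the $L^2$ norm. The map $I+\varepsilon P:H^m\to L^2$ is a compact perturbation of an isomorphism. Being injective, it is bijective, and its inverse has norm at most $2$ on $L^2$.

It follows that $T_j+\varepsilon=(I+\varepsilon P)T_j$ is invertible on $L^2$, and

$$(T_j+\varepsilon)^{-1}T_j=(I+\varepsilon P)^{-1}.$$

For $u\in H^m$, we have $u-(I+\varepsilon P)^{-1}u=\varepsilon(I+\varepsilon P)^{-1}Pu\to0$. By density and the uniform bound, applied to both summands,

$$(T+\varepsilon)^{-1}Tf\to f\qquad\text{for every }f\in L^2 . \tag{4}$$

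Since $T$ is compact, its resolvent set is connected. For $v\in V$ and $w\in V^\perp$, the analytic function $\zeta\mapsto\langle(T-\zeta)^{-1}v,w\rangle$ vanishes for large $|\zeta|$ by the Neumann series. Hence it vanishes on the whole resolvent set. So $(T+\varepsilon)^{-1}V\subseteq V$, and (4) proves the lemma. ∎

### A.3 Proof of Theorem 3.2

Let $N=\mathcal Z\sqcup\hat{\mathcal Z}$. Bold symbols denote direct sums on $L^2(N)$, such as $\mathbf T_{xy}=T_{xy}\oplus\hat T_{xy}$. A cross-ratio is now a smooth function on $N$, computed on each part from the corresponding model.

Let $\mathcal X_0$ be the set of $x$ for which both $K_x$ and $\hat K_x$ are injective. It has full measure and is dense. For $x\in\mathcal X_0$, define

$$V_x=\overline{\operatorname{span}}\{\mathbf T_{xx_1}\mathbf T_{x_1x_2}\cdots\mathbf T_{x_{n-1}x_n}1:\ n\ge0,\ x_1,\dots,x_n\in\mathcal X_0\},$$

where $n=0$ gives the function $1$. The generators are real and smooth, and $\mathbf T_{xy}V_y\subseteq V_x$.

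The densities (3) are continuous, so equivalence makes them agree everywhere. Therefore

$$\int_{\mathcal Z}\pi_xv=\int_{\hat{\mathcal Z}}\hat\pi_xv\qquad(v\in V_x). \tag{5}$$

**Step 1: Undoing a transition.** Let $x,y\in\mathcal X_0$ and suppose $\mathbf T_{xy}f\in V_x$. Then $\mathbf T_{yx}\mathbf T_{xy}f\in V_y$. The operator $\mathbf T_{yx}\mathbf T_{xy}$ preserves $V_y$ and satisfies the hypotheses of Lemma 3.1, so $f\in V_y$. As $\mathbf G_{xy}$ is invertible, this proves

$$\mathbf G_{xy}V_y=\{u:\mathbf K_xu\in V_x\}.$$

The right side does not depend on $y$. Hence

$$V_y=\mathbf G_{xy}^{-1}\mathbf G_{xy'}V_{y'}\qquad(x,y,y'\in\mathcal X_0). \tag{6}$$

**Step 2: The multiplier algebra.** Let $\mathcal A$ be the set of bounded Borel functions $\varphi$ on $N$ with $\varphi V_y\subseteq V_y$. By (6), it does not depend on $y$. Comparing (6) for $x$ and $x'$ shows that $\mathcal A$ contains every cross-ratio with arguments in $\mathcal X_0$. Uniform limits give all cross-ratios.

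The set $\mathcal A$ is a unital algebra, closed under complex conjugation and bounded pointwise limits. Membership is unaffected by changes on null sets. By the functional monotone class theorem, $\mathcal A$ consists of all bounded functions measurable for the $\sigma$-algebra it generates. Call sets and maps measurable for this $\sigma$-algebra *visible*.

**Step 3: Visible maps have identified laws.** For $\varphi_0,\dots,\varphi_n\in\mathcal A$ and $x_0,\dots,x_n\in\mathcal X_0$,

$$\varphi_0\mathbf T_{x_0x_1}\varphi_1\cdots\mathbf T_{x_{n-1}x_n}\varphi_n\in V_{x_0}. \tag{7}$$

Apply (5), multiply by a bounded function $\psi(x_0,\dots,x_n)$, and integrate. This shows that $\mathbb E[\psi(\mathbf x_{0:n})\prod_t\varphi_t(\mathbf z_t)]$ is the same in both models. Thus, for every visible $\Theta:N\to\mathbb R^{\mathbb N}$,

$$(\mathbf x_t,\Theta(\mathbf z_t))_{t\ge0}\overset{d}{=}(\hat{\mathbf x}_t,\Theta(\hat{\mathbf z}_t))_{t\ge0}. \tag{8}$$

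Taking $\Theta$ to list cross-ratios proves the theorem. ∎

We record one more consequence of (5) and the positivity of $\pi$ and $\hat\pi$:

$$\text{a visible set is null in }\mathcal Z\text{ if and only if it is null in }\hat{\mathcal Z}. \tag{9}$$

### A.4 Proof of Theorem 3.3

**Step 1: Cycle products are visible.** Fix a cross-ratio $\rho$. Its critical values on $N$ form a compact set, which is null by Sard's theorem. Let $O$ be the complement of that set, and put $E_\rho=\rho^{-1}(O)$. The set $E_\rho$ is visible. It equals $\{d\rho\ne0\}$ up to a null set, because submersions pull null sets back to null sets.

Let $w=(x_0,\dots,x_n)$ be a cycle in $\mathcal X_0$, with $n\ge1$ and $x_n=x_0$. The operator $\mathbf T_w=\mathbf T_{x_0x_1}\cdots\mathbf T_{x_{n-1}x_n}$ preserves $V_{x_0}$. Its two summands have orders $-ns$ and $-n\hat s$.

Put $s_*=\min(s,\hat s)$, and let $N_*$ be the union of the latent spaces whose transitions have order $-s_*$. Define

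$$\Theta_{\rho,w}(z)=\prod_{j=0}^{n-1}k_{z,d\rho(z)}(x_j,x_{j+1})\quad\text{on }E_\rho\cap N_*,$$

and set $\Theta_{\rho,w}=0$ elsewhere.

Take $\chi\in C_c^\infty(O)$ and a smooth $v\in V_{x_0}$. Bounded Borel functions of $\rho$ belong to $\mathcal A$, so

$$\lambda^{ns_*}e^{-i\lambda\rho}\,\mathbf T_w\big(e^{i\lambda\rho}\chi(\rho)v\big)\in V_{x_0}.$$

By F1 and F4, this converges in $L^2$ to $\chi(\rho)\Theta_{\rho,w}v$. The function $\chi(\rho)\Theta_{\rho,w}$ is bounded, and smooth vectors are dense in $V_{x_0}$. So this function belongs to $\mathcal A$. Letting $\chi\uparrow1_O$ shows that $\Theta_{\rho,w}$ is visible.

**Step 2: The orders agree.** By A3, some $E_\rho$ has positive measure in $\mathcal Z$. By (9), it has positive measure in $\hat{\mathcal Z}$ too. If $s\ne\hat s$, the visible set $\{\Theta_{\rho,w}>0\}=E_\rho\cap N_*$ would have positive measure in one space and be empty in the other. This contradicts (9). Hence $s=\hat s$ and $N_*=N$.

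**Step 3: A visible signature.** Choose a countable family $\mathcal R$ that is $C^1$-dense among the cross-ratios, and a countable dense set $D\subseteq\mathcal X_0$. Let $\Theta$ list all $\Theta_{\rho,w}$ with $\rho\in\mathcal R$ and $w$ a cycle in $D$. Put $N_0=\bigcup_{\rho\in\mathcal R}E_\rho$. By A3 and (9), $N_0$ has full measure in $N$.

We claim:

$$z,\tilde z\in N_0,\ \ \Theta(z)=\Theta(\tilde z)\ \Longrightarrow\ z\text{ and }\tilde z\text{ carry conjugate persistence kernels}. \tag{10}$$

Since $E_\rho=\{\Theta_{\rho,w}>0\}$, the two points lie in a common $E_\rho$. The kernels $k=k_{z,d\rho(z)}$ and $\tilde k=k_{\tilde z,d\rho(\tilde z)}$ have equal products around all cycles in $D$. By continuity, the same holds for all cycles in $\mathcal X$.

Fix $o\in\mathcal X$ and set $e(y)=\tilde k(o,y)/k(o,y)$. Dividing the identity for the cycle $(o,x,y,o)$ by the identity for $(o,y,o)$ gives $\tilde k(x,y)=k(x,y)e(y)/e(x)$. This proves (10).

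**Step 4: The map $h$.** By A4 and (10), $\Theta$ is one-to-one on $N_0\cap\mathcal Z$. By the Lusin–Souslin theorem, its image $B$ is Borel and its inverse $\iota:B\to\mathcal Z$ is Borel. By (9), $\Theta\in B$ almost everywhere on $\hat{\mathcal Z}$. Put $h=\iota\circ\Theta$ there, and extend it by a constant. Equation (8) now proves part 1.

**Step 5: Intertwining.** Suppose the second model also satisfies A4. Applying Step 4 in both directions shows that $h$ is a Borel bijection between sets of full measure.

Write $C\varphi=\varphi\circ h$. For bounded Borel $\varphi$ on $\mathcal Z$, the pair $(\varphi,C\varphi)$ is almost everywhere a function of $\Theta$, so it belongs to $\mathcal A$. For $x\in\mathcal X_0$, (5) gives

$$\int\pi_x\varphi=\int\hat\pi_x\,C\varphi .$$

Both densities are bounded above and away from zero. Hence $C:L^2(\mathcal Z)\to L^2(\hat{\mathcal Z})$ is an isomorphism.

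For $x,y\in\mathcal X_0$, this identity and (5), applied to (7) with $n=1$, give

$$\int\hat\pi_x\,(C\varphi_0)\,\hat T_{xy}C\varphi_1=\int\pi_x\,\varphi_0\,T_{xy}\varphi_1=\int\hat\pi_x\,(C\varphi_0)\,CT_{xy}\varphi_1 .$$

Since $C\varphi_0$ ranges over all bounded functions,

$$\hat T_{xy}C=CT_{xy}. \tag{11}$$

**Step 6: Smoothness and mechanisms.** Fix $x\in\mathcal X_0$. By F2, $T_{xx}^nL^2=H^{ns}$, and likewise in the second model. So (11) shows that $C$ maps $C^\infty(\mathcal Z)=\bigcap_nH^{ns}$ onto $C^\infty(\hat{\mathcal Z})$.

Apply this to the coordinates of a Euclidean embedding of $\mathcal Z$. Then $h$ agrees almost everywhere with a smooth map, whose values lie in $\mathcal Z$ because the embedded image is closed. The same holds for $h^{-1}$. The two smooth maps are mutually inverse almost everywhere, hence everywhere. We may therefore take $h$ to be a diffeomorphism.

Integrating (11) over $y$ gives $\hat K_xC=CK_x$. Substituting this into (11) and cancelling the injective operator $\hat K_x$ gives $\hat G_{xy}C=CG_{xy}$. By continuity, (2) holds for all $x,y$. The initial laws match by part 1. ∎

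*Exclusion restrictions.* Suppose $y,y'\in\mathcal X_0$ differ only in coordinates that influence the next step in neither model. Then $\mathbf T_{yu}=\mathbf T_{y'u}$ for all $u$, so $V_y=V_{y'}$. By (6), the ratio $g(y\mid x,\cdot)/g(y'\mid x,\cdot)$ lies in $\mathcal A$, and continuity removes the restriction to $\mathcal X_0$. The proof above used only that $\rho$ is a smooth real element of $\mathcal A$, so these ratios may be used in A3.

### A.5 Proof of Lemma 3.4

(a) The factors $\sigma_x$ and $e$ cancel in a cross-ratio. Conjugate persistence kernels therefore come from points with the same cross-ratios.

(b) Conjugacy now reads

$$\tilde c\,\tilde g(y\mid x)=c\,g(y\mid x)\,e(y)/e(x),$$

where $c,\tilde c>0$ are constants and $g,\tilde g$ are the two mechanisms. Fixing $x$ shows that $e$ is continuous. After exchanging roles if necessary, assume $\tilde c\le c$.

Let $Q$ be the Markov operator of $g$. Integrating over $y$ gives $Qe=(\tilde c/c)e\le e$. For $\phi(t)=t/(1+t)$, Jensen's inequality yields

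$$Q(\phi\circ e)\le\phi(Qe)\le\phi\circ e .$$

The two ends have the same integral under an invariant probability, so equality holds at some $x$. Since $\phi$ is strictly concave and $g>0$, the function $e$ is constant. Hence $\tilde c=c$ and $\tilde g=g$, and the two hidden states coincide. ∎

### A.6 Proof of Corollary 3.5

Since $s=2n$, the exponents agree. Put $P=I-L_x$, and let $\hat P$ be $I-\hat L_x$ transported by $h$. By (2), $P^n=\hat P^n$. The principal symbols are positive, so they are equal. If $\Delta=P-\hat P$ were nonzero, then

$$P^n-\hat P^n=\sum_{j=0}^{n-1}P^j\Delta\hat P^{\,n-1-j}$$

would have the nonzero principal symbol $n\sigma_P^{n-1}\sigma_\Delta$. So $h$ carries $\hat L_x$ to $L_x$.

In particular, $h$ is an isometry between the metrics of the form $\sum_jdz_j^2/a_j(z_j)^2$. In coordinate-wise arc length, each torus is Euclidean space modulo a lattice with an orthogonal basis. The isometry lifts to an affine map whose orthogonal linear part carries one lattice onto the other.

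In such a lattice, the basis vectors and their negatives are exactly the nonzero vectors that are not sums of two nonzero lattice vectors with nonnegative inner product (compare Kneser, 1954). The linear part therefore permutes the axes, so $h$ acts coordinate-wise up to a permutation. By Itô's formula, each drift component is multiplied by a nonzero function of its own coordinate and shifted by another function of that coordinate. Its dependence on the remaining arguments is unchanged. ∎

### A.7 Proof of Theorem 3.6

Under A4, the sets of mechanisms agree by (2).

Under stable drift feedback, use Steps 1–3 of Appendix A.4, which need only A3. By (8), $\Theta(\mathbf z_0)$ and $\Theta(\hat{\mathbf z}_0)$ have the same law. So almost every $z\in N_0\cap\mathcal Z$ shares its signature with some $\hat z\in N_0\cap\hat{\mathcal Z}$, and conversely. By (10) and the calculation in Appendix A.5(b), such points have the same mechanism. Each set of mechanisms is a continuous image of a compact manifold in the topology of locally uniform convergence. Taking closures shows that the two sets are equal.

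The irrelevance relations depend only on this set. By faithfulness, the two graphs have the same d-separations of the stated form.

Adjacent nodes are never separated. Two nonadjacent current nodes are separated by the lagged nodes together with the current parents of whichever comes later in a topological order. A lagged nonparent of $b$ is separated from $b$ by the other lagged nodes and the current parents of $b$. Hence the skeletons agree.

In an unshielded triple with a current middle node and at least one current endpoint, the middle node is a collider exactly when it is absent from a set separating the endpoints. All other triples are oriented by time. Hence the unshielded colliders agree.

Finally, suppose $a$ and $b$ are adjacent current nodes, and $u$ is a lagged parent of $a$ but not of $b$. Then $(u,a,b)$ is unshielded, and its collider status determines the direction of the edge between $a$ and $b$. ∎

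### A.8 Proof of Theorem 3.7 and Corollary 3.8

**Construction.** Fix $o\in\mathcal X$, and put

$$a_x(z)=\frac{g(o\mid x,z)}{g(o\mid o,z)},\qquad b_y(z)=g(y\mid o,z).$$

Since the cross-ratios are constant on $U$, there is a function $\gamma$ such that

$$g(y\mid x,z)=\gamma(x,y)\,a_x(z)\,b_y(z)\qquad(z\in U). \tag{12}$$

Choose $z_0,z_1\in U$ with different mechanisms. By (12) and normalization, $b_y(z_0)\ne b_y(z_1)$ for some $y$. Choose smooth $u,v\ge0$ with disjoint supports in $U$, such that $u(z_0)=1$ and $\int v=1$. Concentrate $v$ near $z_1$, so that $\bar b_y=\int vb_y$ differs from $b_y(z_0)$ for that $y$.

For $\varepsilon>0$, let $Ff=\varepsilon u\int vf$. Then $F^2=0$, so the operators

$$S_y=I-b_y^{-1}Fb_y,\qquad R_x=I-a_xFa_x^{-1}$$

are invertible, with inverses obtained by changing the sign of $F$. By (12),

$$G_{xy}S_y=G_{xy}-\gamma(x,y)\,a_xFb_y=R_xG_{xy}. \tag{13}$$

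Let $e_y=S_y^{-1}1$ and $n_x=R_x^{-1}1$. Both are smooth and at least $1$. Treating functions as multiplication operators, define a model on $\mathcal Z$ by

$$\hat g(y\mid x,z)=g(y\mid x,z)\frac{e_y(z)}{n_x(z)},\qquad
\hat K_x=e_x^{-1}S_x^{-1}K_xR_xn_x,\qquad
\hat\pi_x=e_xS_x^*\pi_x .$$

**Admissibility.** By (13), $G_{xy}e_y=R_x^{-1}G_{xy}1$. Integrating over $y$ gives $n_x$, so $\hat g$ is a probability density. Also $\hat K_x1=e_x^{-1}S_x^{-1}K_x1=1$.

The operator $S_x^{-1}K_xR_x-K_x$ has a smooth finite-rank kernel of size $O(\varepsilon)$. The bound is uniform in $x$ by A1, A2 and compactness. Since the density of $K_x$ is bounded below, $\hat K_x$ has a positive density for small $\varepsilon$. Similarly, $\hat\pi>0$.

The operator $\hat K_x$ is injective whenever $K_x$ is, and it has principal symbol $\sigma_xn_x/e_x$. The continuity requirements are inherited. Moreover,

$$\hat k_{z,\xi}(x,y)=k_{z,\xi}(x,y)\,e_y(z)/e_x(z), \tag{14}$$

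so A4 is preserved.

**Equivalence.** Let $J_x$ be the operator $f\mapsto S_x(e_xf)$. Equation (13) gives

$$\hat T_{xy}=J_x^{-1}T_{xy}J_y,\qquad J_y1=1,\qquad \hat\pi_x=J_x^*\pi_x .$$

All the operators $J$ cancel in (3), so the observed laws agree. In particular, $\hat\pi$ has total mass one. The same identities preserve the stationarity equation $\int T_{xy}^*\pi_x\,\nu(dx)=\pi_y$.

**Non-isomorphism.** An isomorphism $h$ would match persistence kernels. By (14) and A4, it would be the identity, which forces $\hat g=g$. But

$$\hat g(y\mid o,z_0)=\frac{b_y(z_0)+\varepsilon\bar b_y}{1+\varepsilon} \tag{15}$$

differs from $g(y\mid o,z_0)=b_y(z_0)$ for some $y$.

**Empty and complete graphs.** In the product case, take $U=\mathcal Z$ and let $z_0,z_1$ differ in every factor. Choose bounded functions $\phi_i$ whose means $m_i(z)=\mathbb E[\phi_i(x_{t,i})\mid\mathbf z_t=z]$ satisfy $m_i(z_0)=0$ and $m_i(z_1)=1$. Concentrate $v$ so that $|m_i-1|\le\frac14$ on its support.

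The law (15) is a mixture of product laws indexed by $\{z_0\}\cup\operatorname{supp}v$. Fix $i\ne j$ and condition on any set of the other coordinates. For small $\varepsilon$, the posterior mass $\omega$ of $\operatorname{supp}v$ lies in $(0,\frac12]$, uniformly in the conditioning values. By the law of total covariance, the conditional covariance of $\phi_i$ and $\phi_j$ is at least

$$\omega(1-\omega)\left(\tfrac34\right)^2-\omega\left(\tfrac14\right)^2>0 .$$

No set separates the two variables, so every DAG representing $\hat g$ joins them. ∎

For Corollary 3.8, a nonconstant analytic cross-ratio on a connected manifold has a null critical set, so Theorem 3.3 applies. If every cross-ratio is constant, Theorem 3.7 applies with $U=\mathcal Z$. ∎

### A.9 Proof of Proposition 3.9

Let $\mathcal Z=\mathbb R^2/\mathbb Z^2$ and $\mathcal X=\{-1,1\}^4$. Put

$$c(z)=(\cos2\pi z_1,\ \sin2\pi z_1,\ \cos2\pi z_2,\ \sin2\pi z_2),\qquad
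g(y\mid x,z)=\prod_{i=1}^4\frac{2+c_i(z)x_iy_i}{4}.$$

The cross-ratios include $\big((2+c_i)/(2-c_i)\big)^2$. They separate points and satisfy A3.

Take a uniform initial law, and let

$$\mathbf z_t=A\mathbf z_{t-1}+\eta_t,\qquad A=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

Here $\eta_t$ has an even, continuous, strictly positive density $q$ whose Fourier coefficients $q_k$ are all nonzero, such as a wrapped Gaussian. For $\chi_k(z)=e^{2\pi ik\cdot z}$, we have $K\chi_k=q_k\chi_{Ak}$. So $K$ is injective.

Let $\theta=(3-\sqrt5)/2<1$, and let $\ell$ be a nonzero linear form with $\ell(Ak)=\theta\ell(k)$. The functions $g(y\mid x,\cdot)$ have frequencies in a fixed finite set. Choose $\beta$ so that $|\ell|\le(1-\theta)\beta$ on that set.

If $f$ has frequencies in $\{|\ell|\le\theta\beta\}$, then $G_{xy}f$ has frequencies in $\{|\ell|\le\beta\}$, and $T_{xy}f$ again has frequencies in $\{|\ell|\le\theta\beta\}$. By induction, (3) involves $q_k$ only when $|\ell(k)|\le\beta$.

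Now add $\delta\cos(2\pi k\cdot\eta)$ to $q$, where $|\ell(k)|>\beta$ and $\delta\ne0$ is small. This preserves positivity, injectivity and the observed law, and it changes $K$. Since $z\mapsto g(\cdot\mid\cdot,z)$ is one-to-one, an isomorphism would have to be the identity. The two models are therefore not isomorphic. ∎
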